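\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}

\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\F{{\cal F}}
\def\Tr{\operatorname{Tr}}
\def\va{\varepsilon}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{\bf Sudakov minoration from concentration alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an isotropic random vector with exponential concentration satisfies Sudakov minoration for the $L_p$ distance on every set of at least $\exp(Cp^2)$ points, where $C$ depends only on the concentration constant. Neither log-concavity nor any symmetry is assumed. Under Gaussian concentration $\exp(Cp^{3/2})$ points suffice. Both exponents are optimal, even for independent coordinates that satisfy the Poincar\'e or the logarithmic Sobolev inequality, respectively. For smaller sets we find the order of the best constant in the minoration.
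\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^n$ with law $\mu$. We assume that it is isotropic, i.e. $\E X_i=0$ and $\E X_iX_j=\delta_{i,j}$. For a finite set $T\subset\R^n$ put $X_t=\la t,X\ra$ and
$$
S(T)=\E\max_{s,t\in T}(X_t-X_s).
$$
For symmetric $X$ this equals $2\E\max_{t\in T}X_t$. If $|T|\ls e^p$ and all increments have $L_p$ norm at most $A$, then $S(T)\ls e^2A$, as one sees by replacing the maximum with a sum of $p$-th powers. Sudakov minoration is an estimate in the opposite direction. Given $p\gs1$ and $A>0$, one assumes that
\begin{equation}\label{sep}
\|X_t-X_s\|_p\gs A\quad\mbox{for all distinct } s,t\in T,
\end{equation}
and looks for a function $f$, independent of $n$, such that $|T|\gs\exp(f(p))$ forces $S(T)$ to be at least a constant multiple of $A$. The following results are the closest to our subject.
\begin{enumerate}
\item Independent entries. For symmetric entries with log-concave tails one can take $f(p)=p$, by Talagrand \cite{Tal} and Lata{\l}a \cite{La97}. Lata{\l}a and Tkocz \cite{LT} extended this to regularly growing moments, and showed that regularity is necessary for identically distributed entries.
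\item Unconditional log-concave vectors. Lata{\l}a \cite{La14} and Bednorz \cite{Bed} obtained $f(p)$ of order $p^2$. Bednorz also reached the order $p\log(1+p)$, for a variant of the supremum, when common witnesses exist. Bednorz, Martynek and Meller obtained $f(p)=p$ for negatively associated magnitudes \cite{BMM1}, and have proposed a proof for the whole unconditional class \cite{BMM2}.
\item General log-concave vectors. Here $f(p)=p$ was conjectured in \cite{La14}, see also \cite{MMP}. The minoration is proved in \cite{La14} for sets whose cardinality is doubly exponential in $p$.
\end{enumerate}
In \cite{Bed} the passage from events of probability $e^{-p}$ to a bound on the mean rests on exponential concentration:
\begin{equation}\label{expc}
\mu(B)\gs\tfrac12\quad\Longrightarrow\quad\mu(B+\beta uB_2^n)\gs1-e^{-u}\quad\mbox{for }u>0.
\end{equation}
It is applied there after unconditionality and log-concavity have reduced $T$ to a family of thin supports. We ask what (\ref{expc}) gives by itself. Does it imply the minoration for some $f$, and what is the smallest such $f$?
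\smallskip

\noindent
We work with a more flexible assumption. Let $\beta\gs1$ and $\frac12\ls\theta\ls1$, and suppose that
\begin{equation}\label{conc}
\|F(X)-\E F(X)\|_q\ls\beta q^{\theta}\quad\mbox{for all $q\gs1$ and all convex $1$-Lipschitz $F$.}
\end{equation}
Up to a universal factor in $\beta$, the case $\theta=1$ follows from (\ref{expc}), and also from the Poincar\'e inequality with constant $\beta^2$. The case $\theta=\frac12$ follows in the same way from the logarithmic Sobolev inequality, see \cite{Led}.

Our main result, Theorem \ref{main}, says that for every isotropic $X$ satisfying (\ref{conc}) and every $T$ with at least two points satisfying (\ref{sep}),
\begin{equation}\label{answer}
S(T)\gs\frac{A}{C(\beta)}\min\Big\{1,\frac{p+\log|T|}{p^{1+\theta}}\Big\}.
\end{equation}
Once $\beta$ exceeds a universal constant, this bound has the right order for all $p$ and all cardinalities (Section \ref{sex}). So the smallest $f$ is of order $p^{1+\theta}$. In particular the function $p^2$ from \cite{Bed,La14} needs neither log-concavity nor unconditionality, and it is exactly what exponential concentration gives. We also show that the constant in front of $A$ can be taken close to $1$ when $\log|T|/p^{1+\theta}$ is large.
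\smallskip

\noindent
Without unconditionality the supports of points carry no information, so we decompose the uniform measure on $T$ step by step instead. One kind of step is a discrete form of Eldan's stochastic localization \cite{El13}; the idea of paying entropy to reduce the covariance comes from \cite{El20}. Driving two localizations by the same randomness also goes back to \cite{El13}, and bounding a supremum through a coupling with a random index goes back to Fernique. The main new ingredient is Proposition \ref{key}. It limits how much the barycenter can move while the covariance is small.
\smallskip

\noindent
Section \ref{stools} derives the consequences of (\ref{conc}) that we need. Section \ref{sred} reduces the problem to a packing estimate for a bounded random vector. Section \ref{sex} contains the examples. In Section \ref{stree} we study successive decompositions of measures on $T$, and in Section \ref{swit} we prove the minoration.
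\smallskip

\noindent
The letter $K$ denotes universal constants and $C$ denotes constants that depend only on $\beta$. Both may change from line to line, and $\sim$ means equality up to universal factors. We write $|x|$ for the Euclidean norm, and $\|V\|$, $\|V\|_{HS}$ for the operator and Hilbert--Schmidt norms of a matrix.

\section{Basic tools}\label{stools}

Unless stated otherwise, $X$ is isotropic and satisfies (\ref{conc}).

\subsection{Symmetrization}

Let $X'$ be an independent copy of $X$, and put
$$
\bar X=\tfrac12(X-X'),\qquad\rho=2^{-13}\beta^{-4}.
$$
The vector $\bar X$ is symmetric and has covariance $\frac12I$.

\begin{lema}\label{lsym}
The vector $\bar X$ satisfies (\ref{conc}), and
\begin{equation}\label{pz}
\P(|\la d,\bar X\ra|\gs|d|/2)\gs2\rho\quad\mbox{for all }d\in\R^n.
\end{equation}
The Euclidean diameter of any finite set $T$ is at most $S(T)/\rho$.
\end{lema}
\begin{dwd}
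Apply (\ref{conc}) to $F(\bar X)$ with $X'$ fixed, and then to $\E(F(\bar X)|X')$. Both are convex $\frac12$-Lipschitz functions of the remaining variable, which gives the first claim. In particular $\E\la d,\bar X\ra^4\ls(4\beta|d|)^4$. Since $\E\la d,\bar X\ra^2=|d|^2/2$, the Paley--Zygmund inequality gives (\ref{pz}). Finally, for $s,t\in T$,
$$
S(T)\gs\E|X_t-X_s|\gs\E|\la t-s,\bar X\ra|\gs\rho|t-s|.
$$
\end{dwd}

\subsection{Change of measure}

Let $D(\cdot\|\cdot)$ denote relative entropy. We use its convexity and two other standard facts. If $\mu'$ and $(1+\psi)\mu'$ are probability measures, then
\begin{equation}\label{chi}
D((1+\psi)\mu'\|\mu')\ls\int\psi^2d\mu'.
\end{equation}
If $\mu'=\sum_z\pi_z\mu_z$ is a finite mixture of probability measures, then
\begin{equation}\label{chain}
\sum_z\pi_zD(\mu_z\|\mu)=D(\mu'\|\mu)+\sum_z\pi_zD(\mu_z\|\mu').
\end{equation}

\begin{lema}\label{lent}
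If $F$ is convex and $1$-Lipschitz and $D(\mu'\|\mu)<\infty$, then
$$
\int Fd\mu\ls\int Fd\mu'+11\beta(1+D(\mu'\|\mu))^{\theta}.
$$
\end{lema}
\begin{dwd}
Let $Z=(|F-\int Fd\mu|/\beta)^{1/\theta}$. By (\ref{conc}) we have $\int Z^jd\mu\ls(2j)^j\ls(2e)^jj!$ for $j\gs1$, so $\int e^{Z/(4e)}d\mu\ls2$. The variational formula for entropy gives $\int Zd\mu'\ls4e(1+D(\mu'\|\mu))$. It remains to use $\int Z^\theta d\mu'\ls(\int Zd\mu')^\theta$.
\end{dwd}

\subsection{Truncated quadratic forms}

Let $h(u)=u^2/2$ for $|u|\ls1$ and $h(u)=|u|-\frac12$ for $|u|>1$. This function is even and convex. Its derivative
\begin{equation}\label{hprime}
h'(u)=(u+1)_+-(u-1)_+-1
\end{equation}
is odd, $1$-Lipschitz and bounded by $1$. Moreover
\begin{equation}\label{hprop}
\max\{h(u),h'(u)^2\}\ls uh'(u),\qquad h(u+v)\ls2h(u)+2h(v).
\end{equation}
For finitely many weights $w_i>0$ and vectors $d_i$ with $|d_i|\ls1$, define
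\begin{equation}\label{QV}
Q(x)=\sum_iw_ih(\la d_i,x\ra),\qquad V=\sum_iw_i\,d_i\otimes d_i.
\end{equation}
Without the truncation the gradient of $Q$ would be $Vx$. We first check that the same estimate of its size survives the truncation.

\begin{lema}\label{lgrad}
We have $(\E|\nabla Q(\bar X)|^2)^{1/2}\ls13\beta\|V\|_{HS}$.
\end{lema}
\begin{dwd}
For $l\in\mathbb Z$ let $P_l$ and $R_l$ be the spectral projections of $V$ for the intervals $(2^{l-1},2^l]$ and $[0,2^l]$. The vectors $d_i$ lie in the range of $V$. Hence $\nabla Q=G_1+G_2$, where
\begin{align*}
G_1(x)&=\sum_l\sum_iw_ih'(\la R_ld_i,x\ra)P_ld_i,\\
G_2(x)&=\sum_l\sum_iw_i\big[h'(\la d_i,x\ra)-h'(\la R_ld_i,x\ra)\big]P_ld_i.
\end{align*}
By the Cauchy--Schwarz inequality, $|\sum_iw_ig_iP_ld_i|^2\ls2^l\sum_iw_ig_i^2$ for any numbers $g_i$. The ranges of the $P_l$ are orthogonal, so
$$
\E|G_2(\bar X)|^2\ls\sum_l2^l\sum_iw_i\E\la(I-R_l)d_i,\bar X\ra^2
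=\frac12\sum_l2^l\Tr(V(I-R_l))\ls\Tr(V^2).
$$
In the last step we used $\sum_{l:\,2^l<v}2^l\ls2v$ for each eigenvalue $v$.

Now let $e$ be a unit eigenvector with eigenvalue $v\in(2^{l-1},2^l]$. The function $\la G_1(x),e\ra$ is odd, so $\E\la G_1(\bar X),e\ra=0$. By (\ref{hprime}) it is a constant plus a signed sum of the four convex functions
$$
x\mapsto\sum_iw_i\la d_i,e\ra_{\pm}(\la R_ld_i,x\ra+b)_+,\qquad b\in\{-1,1\}.
$$
Again by Cauchy--Schwarz, each of them has Lipschitz constant at most $(2^lv)^{1/2}\ls\sqrt2v$. So (\ref{conc}) for $\bar X$ with $q=2$ gives $\|\la G_1(\bar X),e\ra\|_2\ls8\sqrt2\beta v\ls12\beta v$. Summing the squares over an eigenbasis, we get $\E|G_1(\bar X)|^2\ls(12\beta)^2\Tr(V^2)$, and the lemma follows.
\end{dwd}

The next result shows that $Q$ stays large after a translation and a change of measure of moderate entropy.

\begin{prop}\label{robust}
Let $Q$ and $V$ be given by (\ref{QV}). For every $a\in\R^n$ and every probability measure $\mu'$ with $D(\mu'\|\mu)<\infty$,
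$$
\Tr V\ls C\Big(\int Q(x-a)\mu'(dx)+\|V\|_{HS}(1+D(\mu'\|\mu))^\theta\Big).
$$
\end{prop}
\begin{dwd}
We may assume that $V\neq0$. Put $\delta=13\beta\rho^{-1/2}\|V\|_{HS}$ and
$$
F(x)=\inf_y\{Q(y)+\delta|x-y|\}.
$$
Then $F$ is even, convex and $\delta$-Lipschitz, and $0\ls F\ls Q$. By convexity of $Q$ we have $F(x)=Q(x)$ whenever $|\nabla Q(x)|\ls\delta$. By Lemma \ref{lgrad} this holds at $x=\bar X$ with probability at least $1-\rho$. Together with (\ref{pz}) this gives
$$
\E F(\bar X)\gs\sum_iw_i\,\rho\,h(|d_i|/2)=\frac\rho8\Tr V.
$$
On the other hand $\bar X$ is the midpoint of $X-a$ and $a-X'$. Therefore, by Lemma \ref{lent},
$$
\E F(\bar X)\ls\E F(X-a)\ls\int Q(x-a)\mu'(dx)+11\beta\delta(1+D(\mu'\|\mu))^\theta.
$$
\end{dwd}

\section{How to pass to a bounded vector}\label{sred}

If $A$ is larger than $S(T)$, then the separation in (\ref{sep}) must come from the excursions of $X$ outside a convex set on which the process is bounded. Concentration controls the length of these excursions, so only their direction remains to be studied.

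\begin{prop}\label{red}
Suppose that $S(T)=1$ and $0<\va\ls1$. There is a random vector $U$ with $|U|\ls1$ such that for all $p\gs1$ and $s,t\in T$
$$
\|X_t-X_s\|_p\ls1+\va+5\beta\va^{-1/2}p^\theta\|\la t-s,U\ra\|_{2p}.
$$
\end{prop}
\begin{dwd}
The set $B=\{x:\max_{s,t\in T}\la t-s,x\ra\ls1+\va\}$ is closed and convex, and $\mu(B)\gs\va/2$ by Markov's inequality. The function $F(x)=\mathrm{dist}(x,B)$ is convex, $1$-Lipschitz and zero on $B$. Thus
$$
\mu(B)(\E F(X))^2\ls\mathrm{Var}\,F(X)\ls4\beta^2,
$$
and (\ref{conc}) gives
$$
\|F(X)\|_{2p}\ls3\beta\va^{-1/2}+2\beta p^\theta\ls5\beta\va^{-1/2}p^\theta.
$$
Write $X=Y+F(X)U$, where $Y$ is the point of $B$ nearest to $X$, and $U=0$ when $X\in B$. Then $|X_t-X_s|\ls1+\va+F(X)|\la t-s,U\ra|$, and H\"older's inequality completes the proof.
\end{dwd}

We therefore have to bound the cardinality of a set that is $\gamma$-separated in the seminorm $\|\la\cdot,U\ra\|_q$, where $q=2p$ and $\gamma$ is of order $p^{-\theta}$. This seminorm has Gaussian mean at most $\sqrt q$, and $T$ has bounded diameter. So the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (see \cite[Section 3.3]{LeTa}) gives $\log|T|\ls Cq/\gamma^2$. This already proves the minoration with $f(p)=Cp^{1+2\theta}$. To reach the optimal exponent we will replace $q/\gamma^2$ by $q/\gamma+\gamma^{-2\theta}$.

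\section{Examples}\label{sex}

We now show that (\ref{answer}) cannot be improved. First let $X$ be uniform on $[-\sqrt3,\sqrt3]^n$ and let $T$ be the standard basis. This vector is a Lipschitz image of a Gaussian one, so it satisfies (\ref{conc}) with a universal $\beta$ for every $\theta\in[\frac12,1]$. Here $S(T)\ls2\sqrt3$, while $A=\|X_1-X_2\|_p$ is at least $\sqrt3/2$ and tends to $2\sqrt3$ as $p\to\infty$. So the term $1$ in (\ref{answer}) is needed, and no cardinality assumption gives a constant larger than $1$ for all $p$.

For the other term we use the following known fact, see \cite{Tal,LO}. If $1\ls r\ls2$ and $\xi$ has independent coordinates with density $c_re^{-|x|^r}$, then
\begin{equation}\label{talc}
\|F(\xi)-\E F(\xi)\|_q\ls Kq^{1/r}\quad\mbox{for all $q\gs1$ and all $1$-Lipschitz $F$.}
\end{equation}

\begin{theo}\label{lower}
Let $\frac12\ls\theta\ls1$, $p\gs1$, and let $N\gs2$ be an integer. There are an isotropic vector $X$ with independent, identically distributed, symmetric coordinates, a set $T$ of $N$ points and a number $A>0$ such that (\ref{sep}) holds and
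$$
S(T)\ls KA\,\frac{p+\log N}{p^{1+\theta}}.
$$
The vector $X$ satisfies (\ref{conc}) with a universal $\beta$, even without the convexity of $F$. It satisfies the Poincar\'e inequality if $\theta=1$, and the logarithmic Sobolev inequality if $\theta=\frac12$, with universal constants.
\end{theo}
\begin{dwd}
Put $r=1/\theta$, $b=p^\theta$, $m=\lceil e^p\rceil$, $k=\lceil p^{-1}\log N\rceil$ and $n=km$. Let $\xi\in\R^n$ be as in (\ref{talc}), and note that $\frac12\ls c_r\ls1$. Let $\varphi$ be the odd $1$-Lipschitz function given by
$$
\varphi(x)=\min\{x,1\}+(x-b)_+\quad\mbox{for }x\gs0.
$$
Define $X_i=\varphi(\xi_i)/\sigma$, where $\sigma^2=\E\varphi(\xi_1)^2\gs\P(|\xi_1|\gs1)\gs e^{-4}$. Then $X$ is isotropic and is an $e^2$-Lipschitz image of $\xi$. So it inherits (\ref{talc}). It also inherits the Poincar\'e inequality of the exponential product when $r=1$, and the Gaussian logarithmic Sobolev inequality when $r=2$.

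Divide the coordinates into $k$ blocks of size $m$. There are $m^k\gs N$ vectors in $\{0,1\}^n$ with exactly one nonzero entry in each block. Let $T$ consist of $N$ of them. By Jensen's inequality, for distinct $s,t\in T$,
$$
\sigma\|X_t-X_s\|_p\gs\|\varphi(\xi_1)\|_p\gs b\,\P(2b\ls|\xi_1|\ls3b)^{1/p}\gs e^{-9}b.
$$
So we may take $A=e^{-9}p^\theta/\sigma$. For $x\gs b$ we have $x^r\gs p+x-b$, which gives $\E(|\xi_1|-b)_+\ls2e^{-p}$. Therefore
$$
\sigma S(T)\ls2\Big(k+\sum_{i=1}^n\E(|\xi_i|-b)_+\Big)\ls10k\ls10\,\frac{p+\log N}{p}.
$$
\end{dwd}

The coordinates in this example do not have the regular growth of moments
\begin{equation}\label{reg}
\|X_t\|_{q'}\ls\alpha\frac{q'}{q}\|X_t\|_q\quad\mbox{for }t\in\R^n,\ 1\ls q\ls q',
\end{equation}
which is another tool of \cite{Bed}. Even if (\ref{reg}) is added to the Poincar\'e inequality, $f$ has to be at least of order $p^{4/3}$.

\begin{prop}\label{regular}
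For every $n$ there are an isotropic, rotation invariant vector $X$ in $\R^n$ and a set $T$ with $|T|\gs2^n$ with the following properties. The Poincar\'e constant of $X$ is at most $5$, and (\ref{reg}) holds with a universal $\alpha$. For $1\ls p\ls n$, (\ref{sep}) holds with some $A$ such that $S(T)\ls KAn^{3/4}/p$.
\end{prop}
\begin{dwd}
Take independent $G$, $\zeta$, ${\cal E}$, where $G$ is a standard Gaussian vector, $\zeta$ is uniform on the unit sphere and ${\cal E}$ is exponential with mean $1$. Let $R=r({\cal E})$, where $r(x)=\min\{x,n^{1/4}\sqrt x\}$. Define $X=(G+R\zeta)/\sigma$, with $\sigma^2=1+\E R^2/n\in[1,3]$.

The function $r$ is $1$-Lipschitz and $r(0)=0$. Applying Hardy's inequality $\E(g({\cal E})-g(0))^2\ls4\E g'({\cal E})^2$ on each ray shows that $R\zeta$ has Poincar\'e constant at most $4$. Poincar\'e constants are subadditive under convolution, so that of $X$ is at most $5$.

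For $|t|=1$ we have $\|\la t,\zeta\ra\|_q\sim\min\{1,\sqrt{q/n}\}$, and also $\|R\|_q\sim r(q)$. Hence
$$
\|X_t\|_q\sim\sqrt q+r(q)\min\{1,\sqrt{q/n}\}\sim\sqrt q+\min\{qn^{-1/4},n^{1/4}\sqrt q\}.
$$
Indeed, the two second summands agree for $q\gs\sqrt n$, and otherwise both are at most $\sqrt q$. The last expression divided by $q$ is nonincreasing, which proves (\ref{reg}). Let $T$ be a maximal $\frac12$-separated subset of the unit ball. Then $|T|\gs2^n$, $S(T)\ls2\sqrt n$, and for $p\ls n$ we may take $A=K^{-1}pn^{-1/4}$.
\end{dwd}

We do not determine the best exponent under both (\ref{reg}) and the Poincar\'e inequality. By Proposition \ref{regular} and Theorem \ref{main} it lies between $\frac43$ and $2$.

\section{Trees of measures}\label{stree}

For a probability measure $\nu$ on $T$, let $m(\nu)$, $\Sigma(\nu)$ and $H(\nu)$ be its barycenter, covariance matrix and Shannon entropy. A \emph{splitting} of $\nu$ is a representation $\nu=\sum_z\pi_z\nu^z$ as a finite mixture of probability measures with positive weights. Its \emph{steps}, its \emph{matrix} and its \emph{cost} are
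$$
\Delta_z=m(\nu^z)-m(\nu),\qquad\Gamma=\sum_z\pi_z\Delta_z\otimes\Delta_z,\qquad J=\sum_z\pi_zD(\nu^z\|\nu).
$$
We have $\sum_z\pi_z\Delta_z=0$, as well as
$$
\Sigma(\nu)=\Gamma+\sum_z\pi_z\Sigma(\nu^z),\qquad H(\nu)=J+\sum_z\pi_zH(\nu^z).
$$
Split a measure $\nu_0$, then split each of the resulting measures, and repeat this $k$ times in total, with trivial splittings allowed. We call the result a \emph{tree}. Choosing each time the index $z$ with probability $\pi_z$ produces a random branch $\nu_0,\ldots,\nu_k$. Let $\F_j$ be generated by the first $j$ choices. We write $m_j=m(\nu_j)$ and $\Sigma_j=\Sigma(\nu_j)$, and for $j<k$ we write $\Gamma_j$ and $J_j$ for the matrix and the cost of the splitting of $\nu_j$. All of these are $\F_j$-measurable. The identities above give
\begin{equation}\label{total}
\E\Big(\sum_{j\ls i<k}\Gamma_i\,\Big|\,\F_j\Big)\preceq\Sigma_j,\qquad\E\sum_{j<k}J_j=H(\nu_0)-\E H(\nu_k).
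\end{equation}
If $S(T)\ls1$, then $\E\sum_j\Tr\Gamma_j\ls\rho^{-2}$ by Lemma \ref{lsym}. We prove that only a small part of this sum comes from vertices with small covariance.

\begin{prop}\label{key}
Suppose that $S(T)\ls1$ and $\lambda\gs1$, and that all steps in a tree have length at most $1/\lambda$. Let $\chi_j$ be the indicator of the event $\|\Sigma_j\|\ls\lambda^{-1-2\theta}$. Then
$$
\E\sum_{j<k}\chi_j\Tr\Gamma_j\ls\frac C\lambda.
$$
\end{prop}
\begin{dwd}
Put $V_j=\lambda^2\chi_j\Gamma_j$ and $V=\sum_{j<k}V_j$. Let $M$ be the largest value of $\E(\sum_{i\gs j}\Tr V_i|\F_j)$ over all vertices of the tree. It suffices to show that $M\ls C\lambda$. Passing to the subtree that starts at a maximizing vertex, we may assume that $\E\Tr V=M>0$.
\smallskip

\noindent
{\bf Step 1.} We estimate two second moments of $V$. By the definition of $M$,
$$
\E(\Tr V)^2\ls2\E\sum_j\Tr V_j\;\E\Big(\sum_{i\gs j}\Tr V_i\,\Big|\,\F_j\Big)\ls2M^2.
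$$
So the Paley--Zygmund inequality gives
\begin{equation}\label{e1}
\P(\Tr V\gs M/2)\gs\tfrac18.
\end{equation}
When $\chi_j=1$, (\ref{total}) gives $\E(\sum_{i\gs j}V_i|\F_j)\preceq\lambda^{1-2\theta}I$. Hence
\begin{equation}\label{e2}
\E\|V\|_{HS}^2\ls2\E\sum_j\Tr\Big(V_j\,\E\Big(\sum_{i\gs j}V_i\,\Big|\,\F_j\Big)\Big)\ls2\lambda^{1-2\theta}M.
\end{equation}

\noindent
{\bf Step 2.} We decompose the law of $X$ along the same tree, with the same weights. Start with $\mu_0=\mu$. Suppose that a probability measure $\mu_j\ls2^j\mu$ with barycenter $a_j$ has been attached to a vertex whose splitting has weights $\pi_z$ and steps $\Delta_z$. On the product space with measure $\pi\otimes\mu_j$ define
$$
\xi(z,x)=\lambda\la\Delta_z,x-a_j\ra,\qquad\psi=\tfrac14(I-E_z)(I-E_x)h'(\xi),
$$
where $E_z$ and $E_x$ denote integration in one variable. Then $|\psi|\ls1$ and $E_z\psi=E_x\psi=0$. Thus the measures $\mu^z=(1+\psi(z,\cdot))\mu_j$ are probability measures, and $\sum_z\pi_z\mu^z=\mu_j$. We attach $\mu^z$ to the child with index $z$. Along the random branch, $\mu_j$ and $a_j$ are then martingales.

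Put $g_j=E_zE_x\,\xi h'(\xi)$. The operator $(I-E_z)(I-E_x)$ is an orthogonal projection in $L_2(\pi\otimes\mu_j)$ and it fixes $\xi$. With (\ref{hprop}) this gives
\begin{equation}\label{psi}
E_zE_x\,\xi\psi=\tfrac14g_j,\qquad E_zE_x\,\psi^2\ls\tfrac1{16}g_j.
\end{equation}
The first identity says that
$$
\E(\la m_{j+1}-m_j,a_{j+1}-a_j\ra|\F_j)=\frac{g_j}{4\lambda}.
$$
Martingale increments are orthogonal, $a_0=0$, and $m_0,m_k$ lie in the convex hull of $T$. Therefore
\begin{equation}\label{gain}
\E\sum_jg_j=4\lambda\E\la m_k-m_0,a_k\ra\ls4\lambda\E\int\max_{s,t\in T}\la t-s,x\ra\mu_k(dx)=4\lambda S(T)\ls4\lambda.
\end{equation}
By (\ref{chi}), (\ref{chain}) and the second part of (\ref{psi}), it follows that
\begin{equation}\label{e3}
\E D(\mu_k\|\mu)\ls\lambda/4.
\end{equation}

\noindent
{\bf Step 3.} We show that a truncated quadratic form with matrix $V$ is small under $\mu_k$. At the $j$-th vertex of the branch let
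$$
Q_j(x)=\sum_z\pi_zh(\lambda\la\Delta_z,x\ra).
$$
This function is $\F_j$-measurable, and $\int Q_j(x-a_j)\mu_j(dx)\ls g_j$ by (\ref{hprop}). Using (\ref{hprop}) once more and then Jensen's inequality, we get
\begin{align*}
\int Q_j(x-a_k)\mu_k(dx)&\ls2\int Q_j(x-a_j)\mu_k(dx)+2Q_j(a_k-a_j)\\
&\ls4\int Q_j(x-a_j)\mu_k(dx).
\end{align*}
Since $\E(\mu_k|\F_j)=\mu_j$, the last expression has conditional expectation at most $4g_j$ given $\F_j$. So for $Q=\sum_j\chi_jQ_j$ the bound (\ref{gain}) yields
\begin{equation}\label{e4}
\E\int Q(x-a_k)\mu_k(dx)\ls16\lambda.
\end{equation}

\noindent
{\bf Step 4.} We select one branch. Apply Markov's inequality with the factor $32$ to (\ref{e2}), (\ref{e3}) and (\ref{e4}). Since $\frac3{32}<\frac18$, (\ref{e1}) shows that on some branch
$$
\Tr V\gs\frac M2,\qquad\|V\|_{HS}^2\ls64\lambda^{1-2\theta}M,
$$
$$
D(\mu_k\|\mu)\ls8\lambda,\qquad\int Q(x-a_k)\mu_k(dx)\ls512\lambda.
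$$
On this branch $Q$ and $V$ have the form (\ref{QV}), with the vectors $\lambda\Delta_z$ of length at most $1$. Proposition \ref{robust} gives
$$
M\ls C\big(\lambda+(\lambda^{1-2\theta}M)^{1/2}\lambda^\theta\big)=C\big(\lambda+\sqrt{\lambda M}\big),
$$
and hence $M\ls C\lambda$.
\end{dwd}

\section{Random witnesses}\label{swit}

It remains to build a tree that uses up a fixed part of the entropy of $T$, and whose cost can be estimated by Proposition \ref{key}. We use two kinds of splittings. The first is cheap when the covariance has a large eigenvalue.

\begin{lema}\label{linear}
Suppose that $S(T)\ls1$ and $0<\gamma\ls1$. Every $\nu$ with $v=\|\Sigma(\nu)\|>0$ has a splitting with steps of length at most $\gamma$ such that
$$
\Tr\Gamma=(\rho^2\gamma v)^2,\qquad J\ls v^{-1}\Tr\Gamma.
$$
\end{lema}
\begin{dwd}
Let $u$ be a unit eigenvector for the eigenvalue $v$, and let $\eta=\rho^2\gamma$. Since $T$ has diameter at most $1/\rho$, the formula
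$$
\nu^{\pm}(\{t\})=(1\pm\eta\la t-m(\nu),u\ra)\nu(\{t\})
$$
defines two probability measures with average $\nu$. The steps are $\pm\eta vu$, and $\eta v\ls\gamma$ because $v\ls\rho^{-2}$. By (\ref{chi}) the cost is at most $\eta^2v$.
\end{dwd}

The second splitting uses the separation. We look through independent copies of $U$ for one that witnesses the distance from $t$ to the barycenter, and we group the points by their first witness.

\begin{lema}\label{witness}
Let $q\gs1$ and $\gamma>0$, and let $U$ be a random vector with $|U|\ls1$ such that
\begin{equation}\label{sepU}
\|\la t-s,U\ra\|_q\gs16\gamma\quad\mbox{for all distinct }s,t\in T.
\end{equation}
Every $\nu$ with $\max_t\nu(\{t\})\ls\frac12$ has a splitting with steps of length at most $\gamma$ such that
$$
\Tr\Gamma\gs\gamma^2/3,\qquad J\ls2q.
$$
\end{lema}
\begin{dwd}
After multiplying $U$ by an independent sign, we may assume that it is symmetric. Let $U_1,U_2,\ldots$ be independent copies of $U$, and let $m=m(\nu)$. Call $i\gs1$ a witness for $t$ if
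$$
\la t-m,U_i\ra\gs\gamma i^{1/q}.
$$
By (\ref{sepU}), all points of $T$ except at most one satisfy $\|\la t-m,U\ra\|_q\gs8\gamma$. For each such point
$$
\sum_{i\gs1}\P(i\mbox{ is a witness for }t)\gs\E\big(\la t-m,U\ra_+/\gamma\big)^q-1\gs\tfrac128^q-1\gs3,
$$
so it has a witness with probability at least $1-e^{-3}>\frac23$. Hence we can fix a realization of $(U_i)$ for which the points with a witness have $\nu$-measure at least $\frac13$.

Let $T_i$, $i\gs1$, be the set of points whose first witness is $i$, and let $T_0$ be the set of the remaining points. We keep only the indices with $\pi_i=\nu(T_i)>0$. Put $\nu^i=\nu(\cdot|T_i)$ and $\Delta_i=m(\nu^i)-m$. For $i\gs1$,
\begin{equation}\label{long}
|\Delta_i|\gs\la\Delta_i,U_i\ra\gs\gamma i^{1/q}\gs\gamma(1+q^{-1}\log i).
\end{equation}
We now shorten these steps. Let $w_i=\max\{1,|\Delta_i|/\gamma\}$ and $w=\sum_i\pi_iw_i\gs1$, and define
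$$
\tilde\pi_i=\frac{\pi_iw_i}{w},\qquad\tilde\nu^i=\Big(1-\frac1{w_i}\Big)\nu+\frac1{w_i}\nu^i.
$$
Then $\nu=\sum_i\tilde\pi_i\tilde\nu^i$ is a splitting with steps $\Delta_i/w_i$. Each of them has length exactly $\gamma$, except that the step with index $0$ may be shorter. In that case $w_0=1$ and $\tilde\pi_0\ls\pi_0\ls\frac23$. Thus $\Tr\Gamma\gs\gamma^2/3$.

By convexity $D(\tilde\nu^i\|\nu)\ls w_i^{-1}\log(1/\pi_i)$. The numbers $r_0=\frac13$ and $r_i=1/(3i^2)$, $i\gs1$, have sum less than $1$. So Gibbs' inequality and (\ref{long}) give
$$
wJ\ls\sum_i\pi_i\log\frac1{\pi_i}\ls\sum_i\pi_i\log\frac1{r_i}\ls\log3+2q(w-1)\ls2qw.
$$
\end{dwd}

We can now prove the packing estimate announced in Section \ref{sred}. The vector $U$ in it need not be related to $X$.

\begin{theo}\label{packing}
Let $X$ be isotropic and satisfy (\ref{conc}), and let $T$ be a finite set with $S(T)\ls1$. Let $q\gs1$ and $0<\gamma\ls1$. If (\ref{sepU}) holds for some random vector $U$ with $|U|\ls1$, then
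$$
\log|T|\ls C\Big(\frac q\gamma+\gamma^{-2\theta}\Big).
$$
\end{theo}
\begin{dwd}
Choose the integer $L\gs0$ with $2^L\ls1/\gamma<2^{L+1}$, and put $v_l=2^{-(1+2\theta)l}$ for $0\ls l\ls L$. Call a measure terminal if it has an atom of mass greater than $\frac12$. We grow a tree from the uniform measure $\nu_0$ on $T$ by the following rules:
\begin{enumerate}
\item a terminal measure is split trivially;
\item a nonterminal measure with $\|\Sigma(\nu)\|>v_L$ is split by Lemma \ref{linear};
\item a nonterminal measure with $\|\Sigma(\nu)\|\ls v_L$ is split by Lemma \ref{witness}.
\end{enumerate}
Under rules 2 and 3, $\Tr\Gamma$ is bounded below by a positive number that does not depend on the depth $k$. Since $\E\sum_j\Tr\Gamma_j\ls\rho^{-2}$, we can choose $k$ so large that $\nu_k$ is terminal with probability at least $\frac12$. A terminal measure has entropy at most $\log2+\frac12\log|T|$. So $\E H(\nu_k)\ls\log2+\frac34\log|T|$, and (\ref{total}) gives
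\begin{equation}\label{cost}
\tfrac14\log|T|\ls\log2+\E\sum_jJ_j.
\end{equation}
All steps have length at most $\gamma\ls2^{-L}$. Proposition \ref{key} with $\lambda=2^l$ therefore yields
\begin{equation}\label{levels}
\E\sum_j1_{\{\|\Sigma_j\|\ls v_l\}}\Tr\Gamma_j\ls C2^{-l}\quad\mbox{for }0\ls l\ls L.
\end{equation}
Under rule 2 we have $J_j\ls\Tr\Gamma_j/\|\Sigma_j\|$. The vertices with $\|\Sigma_j\|>1$ contribute at most $\rho^{-2}$ to the expected cost. By (\ref{levels}), those with $v_{l+1}<\|\Sigma_j\|\ls v_l$ contribute at most
$$
C2^{-l}/v_{l+1}\ls8C2^{2\theta l}.
$$
Since $2\theta\gs1$, the sum of these bounds over $0\ls l<L$ is at most $8C\gamma^{-2\theta}$.

Under rule 3 we have $J_j\ls6q\gamma^{-2}\Tr\Gamma_j$. By (\ref{levels}) with $l=L$, these vertices contribute at most $6q\gamma^{-2}C2^{-L}\ls12Cq/\gamma$. Inserting the three contributions in (\ref{cost}) proves the theorem.
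\end{dwd}

Combining this with Proposition \ref{red}, we obtain the main result.

\begin{theo}\label{main}
Let $X$ be an isotropic random vector that satisfies (\ref{conc}) with $\beta\gs1$ and $\frac12\ls\theta\ls1$. Let $p\gs1$, and let $T$ be a finite set with at least two points that satisfies (\ref{sep}). Then
$$
\E\max_{s,t\in T}(X_t-X_s)\gs\frac AC\min\Big\{1,\frac{p+\log|T|}{p^{1+\theta}}\Big\}.
$$
Moreover, if $0<\va<1$ and $|T|\gs\exp(C\va^{-3}p^{1+\theta})$, then
$$
\E\max_{s,t\in T}(X_t-X_s)\gs(1-\va)A.
$$
The constant $C$ depends only on $\beta$.
\end{theo}
\begin{dwd}
By Lemma \ref{lsym} we have $S(T)>0$, so we may assume that $S(T)=1$. The same lemma and (\ref{conc}) for linear functions give
\begin{equation}\label{two}
A\ls\beta p^\theta/\rho.
\end{equation}
The first claim is clear if $A\ls4$. Suppose that $A>4$. Proposition \ref{red} with $\va=1$ gives $\|\la t-s,U\ra\|_{2p}\gs A/(10\beta p^\theta)$ for distinct $s,t\in T$. So (\ref{sepU}) holds with
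$$
q=2p,\qquad\gamma=\frac{\rho A}{160\beta p^\theta}.
$$
We have $\gamma\ls1$ by (\ref{two}), and $1/\gamma\ls Cp$ because $A>4$. Thus $\gamma^{-2\theta}\ls\gamma^{-2}\ls Cp/\gamma$, and Theorem \ref{packing} gives $\log|T|\ls Cp^{1+\theta}/A$. Together with (\ref{two}) this shows that $A(p+\log|T|)\ls Cp^{1+\theta}$, which proves the first claim.

For the second claim suppose that $(1-\va)A>1$, so that $A>1+\va$. Proposition \ref{red} with $\va/2$ shows that (\ref{sepU}) holds with $q=2p$ and $\gamma=(\va/2)^{3/2}/(80\beta p^\theta)$. By Theorem \ref{packing},
$$
\log|T|\ls C(p/\gamma+\gamma^{-2})\ls C\va^{-3}p^{1+\theta}.
$$
This contradicts the assumption on $|T|$ if the constant there is large enough.
\end{dwd}

The recently proved Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL}) states that isotropic log-concave vectors have Poincar\'e constant bounded by a universal number. It gives the following special case.

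\begin{coro}
Let $X$ be a centered log-concave vector, not necessarily unconditional or isotropic. If a finite set $T$ satisfies (\ref{sep}) and $|T|\gs\exp(Kp^2)$, then $S(T)\gs A/2$.
\end{coro}
\begin{dwd}
Write $X=BY$, where $Y$ is isotropic and log-concave and $B$ is linear. Then $Y$ satisfies (\ref{conc}) with $\theta=1$ and a universal $\beta$. By (\ref{sep}) the map $B^*$ is injective on $T$. Apply Theorem \ref{main} to $Y$ and $B^*T$ with $\va=\frac12$.
\end{dwd}

This is weaker than the conjecture of \cite{La14}. By Theorem \ref{lower}, any improvement of the order $p^2$ has to use more about log-concave vectors than isotropy and the Poincar\'e inequality.

\end{document}
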